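# Polynomial Time Reconstruction without Phase from εN² Generic Frame Vectors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Balan, Bodmann, Casazza and Edidin showed that a generic frame of $N^2$ vectors in $\mathbb C^N$, or $N(N+1)/2$ vectors in $\mathbb R^N$, allows every signal to be reconstructed from the magnitudes of its frame coefficients in $O(N^6)$ steps. We show that $\varepsilon N^2$ generic vectors suffice for polynomial time, for every fixed $\varepsilon>0$ and all large $N$. As in their theorem, the data are exact, steps are arithmetic operations, and every signal is recovered exactly up to a unimodular constant. Our algorithm applies to all frame sizes $M\ge 4N-4$ (complex) or $M\ge 2N-1$ (real), and takes $O(N^5(2M/N)^{9N^2/M})$ steps when $M\le N^2$. For $1228N\le M\le N^2$, we also show that the least degree of a polynomial reconstruction formula for generic frames is of order $N^2/M$.

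**Keywords:** Frames, phase retrieval, generic frames, linearization, expander graphs

## 1. INTRODUCTION

In optics, speech processing and quantum state tomography, a vector often has to be found from the magnitudes of its inner products with known vectors. For generic frames, a linear number of magnitudes determines every vector up to a unimodular constant: $2N-1$ suffice in $\mathbb R^N$ [7] and $4N-4$ suffice in $\mathbb C^N$ [10].

Computing the vector is harder. Balan, Bodmann, Casazza and Edidin [5, Theorem 3.5] do so in $O(N^6)$ steps for a generic frame of $N(N+1)/2$ real or $N^2$ complex vectors. At these sizes the squared magnitudes determine the matrix $xx^*$ linearly (see also [6]). Balan [4] and Király and Ehler [15] proposed algebraic methods of higher degree for smaller frames. To our knowledge, no polynomial bound covering a Zariski open set of frames and all signals has appeared for a fixed fraction of these sizes.

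Far fewer vectors suffice under other kinds of guarantee. There are specially designed frames of $O(N)$ vectors with efficient algorithms [1, 8]. Semidefinite programming succeeds with high probability for $O(N)$ Gaussian vectors [9], and lattice reduction recovers a fixed real signal with high probability from $N+1$ Gaussian vectors [2, 18]. These statements do not cover all signals and all frames outside an algebraic set.

The closest results concern general bilinear equations. Johnston, Lovitz and Vijayaraghavan [14] find a generic rank-one matrix planted in a generic space of $N\times N$ matrices of dimension at most $(N-1)^2/4$. This corresponds to about $3N^2/4$ equations. Derksen, Johnston and Lovitz [12] certify in polynomial time that a generic space of codimension $\varepsilon N^2$ contains no rank-one matrix. The expectation that $\varepsilon N^2$ quadratic equations can be solved in polynomial time appears in the heuristic analysis of the XL algorithm [11]. Baena, Cabarcas and Verbel [3] analyze a bilinear version over finite fields under a semiregularity conjecture. We borrow their idea of multiplying the equations by only one of the two groups of variables. Our setting differs in two ways: the equations coming from a frame have rank one, so they are not generic equations, and the signal may depend on the frame.

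The purpose of this paper is to reduce the frame size in [5, Theorem 3.5] by an arbitrary factor, with the same notion of genericity and still for all signals. For each fixed $d$, we show that $N^2/d+O(N)$ complex vectors, or $N^2/(2d)+O(N)$ real vectors, allow exact reconstruction in $O(N^{3d+3})$ steps. The case $d=1$ is the theorem of [5]. Letting $d$ grow gives subexponential time for $N^{2-\delta}$ vectors, $0<\delta<1$. We also extend the linear formulas of [5, 6]. For $1228N\le M\le N^2$, a generic frame of $M$ vectors has a closed reconstruction formula of degree $O(N^2/M)$, and this order cannot be lowered.

Section 2 fixes notation. Section 3 establishes two properties of generic frames. Section 4 contains the main theorem and its algorithm. Section 5 treats closed formulas, and Section 6 concludes.

## 2. FRAME THEORY

Let $\mathbb H$ be $\mathbb R^N$ or $\mathbb C^N$, with $N\ge2$ and $\langle x,y\rangle=\sum_jx_j\bar y_j$. A *frame* is a spanning family $\mathcal F=\{f_1,\dots,f_M\}$, and $f_{ij}$ denotes the $j$-th coordinate of $f_i$. Two frames are *equivalent* if an invertible operator maps one to the other. We write
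$$\beta_i(x)=|\langle x,f_i\rangle|^2,\qquad Q_x=xx^*.$$
A *step* is an exact arithmetic operation on scalars or a test for zero.

**DEFINITION 2.1.** *A statement holds for a **generic frame** if it holds on a nonempty set of frames that is closed under equivalence and Zariski open in the real coordinates of the frame vectors.*

These sets correspond to the Zariski open subsets of the Grassmannian used in [5, Remark 3.2]. Finitely many statements that hold for a generic frame hold simultaneously for a generic frame.

Let $S=\mathbb C[u_1,\dots,u_N]$. We attach to a frame elements $q_1,\dots,q_M$ of a free $S$-module $P$.

*Real Case:* Put $P=S$, $a_i(u)=\sum_jf_{ij}u_j$ and $q_i=a_i^2$. Then $\beta_i(x)=q_i(x)$.

*Complex Case:* Take new variables $v_1,\dots,v_N$ and put
$$P=\bigoplus_{j=1}^NSv_j,\qquad a_i(u)=\sum_j\bar f_{ij}u_j,\qquad c_i(v)=\sum_jf_{ij}v_j,\qquad q_i=a_ic_i .$$
Then $\beta_i(x)=q_i(x,\bar x)$.

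We grade $S$ and $P$ by the degree in $u$, and write $S_t$, $P_t$, $P_{\le t}$ and $P_{<t}$ accordingly.

It is useful to allow lists that do not come from frames. A *system of size $M$* is a list of $M$ squares $q_i=a_i^2$ of real linear forms in the real case. In the complex case it is a list of $M$ products $q_i=a_i(u)c_i(v)$ of arbitrary complex linear forms, with no relation between $a_i$ and $c_i$.

**LEMMA 2.2.** *Consider a property of systems of size $M$ that is Zariski open in the coefficients of the linear forms, and invariant under invertible linear substitutions of $u$ and of $v$. If one system has the property, then so does the system of a generic frame.*

*Proof.* Only nonemptiness in the complex case needs an argument. Let $A,C$ be the coefficient matrices of the $a_i,c_i$. The substitution $(A,C)=(X-\sqrt{-1}\,Y,\ X+\sqrt{-1}\,Y)$ is invertible. A nonzero polynomial in $(A,C)$ therefore gives a nonzero polynomial in $(X,Y)$, and this is nonzero on a dense set of real pairs $(X,Y)$. □

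We will use the following observation repeatedly.

**LEMMA 2.3.** *Let $\varphi$ be a nonzero polynomial in several variables, of degree less than $s$ in the variable $z$. Then $\varphi$ remains nonzero after the substitution $z=\zeta$ for all but at most $s-1$ numbers $\zeta$.*

*Proof.* Expand $\varphi$ in the other variables. Some coefficient is a nonzero polynomial in $z$, and it has at most $s-1$ roots. □

## 3. GENERIC FRAMES

The algorithm needs two properties of the frame, neither of which refers to the signal. Fix $1\le d\le N$. Put $\ell=d+1$ in the real case and $\ell=d$ in the complex case, so that $S_{d-1}q_i\subset P_\ell$. In the complex case we also regard $q_i$ as the linear functional on $N\times N$ matrices with $q_i(\xi\eta^T)=a_i(\xi)c_i(\eta)$.

**DEFINITION 3.1.** *A system is **$d$-spanning** if $\sum_iS_{d-1}q_i=P_\ell$.*

*A real system is **separating** if $M\ge2N-1$ and any $N$ of the $a_i$ are linearly independent. A complex system is **separating** if no nonzero complex matrix of rank at most two is annihilated by all the $q_i$.*

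For a separating real system and $\xi,\eta\in\mathbb C^N$,
$$a_i(\xi)a_i(\eta)=0\ \text{ for all } i\quad\Longrightarrow\quad \xi=0\ \text{ or }\ \eta=0,\tag{1}$$
because one of the two vectors is annihilated by $N$ of the forms.

The next proposition is the fact behind the injectivity theorems of [7, 10]. We include a short proof.

**PROPOSITION 3.2.** *The system of a generic frame is separating if $M\ge2N-1$ in the real case, or $M\ge4N-4$ in the complex case.*

*Proof.* In the real case the condition says that finitely many determinants are nonzero.

In the complex case, the matrices of rank at most two form a projective variety of dimension $4N-5$. The condition is Zariski open because projection along a projective variety is a closed map. Given finitely many nonzero matrices, some product $a(u)c(v)$ is nonzero on each of them. We can therefore choose $q_1,q_2,\dots$ so that no $q_i$ vanishes on an irreducible component of the subvariety cut out by its predecessors. Each choice lowers the dimension, so the subvariety is empty after $4N-4$ choices. Now apply Lemma 2.2. □

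**PROPOSITION 3.3.** *Let $n=\lceil N/d\rceil$. The system of a generic frame is $d$-spanning if $M\ge N(n+1)/2$ in the real case, or $M\ge N+(N-1)n$ in the complex case.*

*Proof.* The property says that a matrix has full row rank, and it persists when forms are added. By Lemma 2.2 it suffices to give one system of at most the stated size.

*Real Case:* Divide the variables into $d$ blocks of at most $n$ elements. Take the squares $u_j^2$, and the squares $(u_j+u_{j'})^2$ for $j<j'$ in the same block. There are at most $N(n+1)/2$ of them, and their span contains every product of two variables from one block. A monomial of degree $d+1$ has two factors from one block, so the system is $d$-spanning.

*Complex Case:* Put $U(z)=\sum_{j=1}^Nu_jz^{j-1}$. Divide the variables $v_j$ into $n$ nonempty blocks of at most $d$ elements. For a block of $r$ variables, let $V(z)$ be the polynomial of degree less than $r$ that has these variables as its coefficients, and take the forms
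$$U(t)V(t),\qquad t=1,\dots,N+r-1 .$$
Over all blocks this gives $N+(N-1)n$ forms.

Fix a block and a variable $v_j$ in it. Let $T$ be an $r$-element subset of $\{1,\dots,N+r-1\}$. By interpolation, $v_j$ is a linear combination of the $V(t)$ with $t\in T$. Hence
$$v_j\prod_{t\in T}U(t)\in\sum_iS_{r-1}q_i.\tag{2}$$

We claim that the products $\prod_{t\in T}U(t)$ span $S_r$. If $\Lambda$ is a nonzero linear functional on $S_r$, then $\Lambda(U(z_1)\cdots U(z_r))$ is a nonzero polynomial of degree less than $N$ in each variable. Assign distinct values in $\{1,\dots,N+r-1\}$ to $z_1,\dots,z_r$ in turn. At least $N$ values are available each time, so by Lemma 2.3 we can keep the polynomial nonzero. Thus $\Lambda$ does not vanish on all the products, which proves the claim.

By (2), $S_rv_j\subset\sum_iS_{r-1}q_i$. Multiplying by $S_{d-r}$ completes the proof. □

**REMARK 3.4.** A complex $d$-spanning system must satisfy $M\dim S_{d-1}\ge N\dim S_d$, that is, $M\ge N+(N-1)N/d$. So the complex bound in Proposition 3.3 is exact when $d$ divides $N$. In that case rank-one forms attain the degree predicted in [3] for generic bilinear forms. A single block of our example is the polynomial multiplication tensor, familiar from hyperdeterminants of boundary format [13, Chapter 14].

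## 4. FAST RECONSTRUCTION FOR GENERIC FRAMES

We can now state the main result.

**THEOREM 4.1.** *Let $1\le d\le N$ and $n=\lceil N/d\rceil$. Suppose that either*

*(a) $\mathbb H$ is real and $M\ge\max\{2N-1,\ N(n+1)/2\}$, or*

*(b) $\mathbb H$ is complex and $M\ge\max\{4N-4,\ N+(N-1)n\}$.*

*Then for a generic frame $\mathcal F=\{f_1,\dots,f_M\}$, a deterministic algorithm reconstructs every $x\in\mathbb H$, up to a unimodular constant, from $\mathcal F$ and $\{|\langle x,f_i\rangle|\}_{i=1}^M$ in*
$$O\left(d^2N^3\binom{N+d}{d}^3\right)$$
*steps, with an absolute implied constant. For fixed $d$ this is $O(N^{3d+3})$.*

The proof uses two lemmas. The first is a module version of Mourrain's commutation criterion for normal forms [17].

**LEMMA 4.2.** *Let $I\subset P$ be a submodule generated by $g_1,\dots,g_r\in P_{\le\ell}$. Put $B=P_{<\ell}$ and $D=\dim B$. Suppose that $\rho:P_{\le\ell}\to B$ is linear, is the identity on $B$, and satisfies $p-\rho(p)\in I$ for all $p$. Then $P=B+I$. Moreover, a basis of $B\cap I$ can be computed from the matrix of $\rho$ and the vectors $\rho(g_i)$ in $O(N^2D^3+rD^2)$ steps.*

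*Proof.* Define $T_j:B\to B$ by $T_jp=\rho(u_jp)$, so that $T_jp\equiv u_jp$ modulo $I$. Then $B+I$ is a submodule containing $P_0$, and so it equals $P$.

Let $K$ be the smallest subspace of $B$ that is invariant under every $T_j$ and contains all the $\rho(g_i)$ and the ranges of all commutators $T_jT_{j'}-T_{j'}T_j$. The space $B\cap I$ has these properties, so $K\subset B\cap I$.

The $T_j$ commute on $B/K$ and make it an $S$-module. Since $P$ is free, there is an $S$-linear map $\pi:P\to B/K$ with $\pi(p)=p+K$ for $p\in P_0$. We claim that $\pi(p)=\rho(p)+K$ on $P_{\le\ell}$. Indeed, a monomial of positive degree in $P_{\le\ell}$ has the form $u_jp'$ with $p'\in B$, and induction on the degree gives
$$\pi(u_jp')=T_jp'+K=\rho(u_jp')+K.$$
In particular $\pi(g_i)=0$, so $\pi$ vanishes on $I$. If $p\in B\cap I$, then $p+K=\pi(p)=0$. Hence $K=B\cap I$.

To compute $K$, form the commutators in $O(N^2D^3)$ steps. Place their columns and the $\rho(g_i)$ in a queue. Reduce each vector in the queue against an echelon basis, initially empty. Whenever the remainder is nonzero, add it to the basis and append its images under $T_1,\dots,T_N$ to the queue. This happens at most $D$ times. So $O(N^2D+r)$ vectors are processed, each in $O(D^2)$ steps. □

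The second lemma shows that the equations of the problem have a single solution, of multiplicity one, for every signal. Suppose $\langle x,f_1\rangle=1$. Let $I_x\subset P$ be the submodule generated by
$$\begin{aligned}
&q_i-\beta_i(x)\quad\text{and}\quad a_1-1&&\text{(real case)},\\
&q_i-\beta_i(x)c_1\quad\text{and}\quad (a_1-1)v_j&&\text{(complex case)},
\end{aligned}\tag{3}$$
for all $i$ and $j$. Let $\lambda_0:P\to\mathbb C$ be evaluation at $u=x$ in the real case, and at $(u,v)=(x,\bar x)$ in the complex case. Since $a_1(x)=c_1(\bar x)=1$, the functional $\lambda_0$ vanishes on $I_x$.

**LEMMA 4.3.** *If the system of the frame is separating and $P/I_x$ is finite-dimensional, then $I_x=\ker\lambda_0$.*

*Proof.* Let $E$ be the space of linear functionals on $P$ that vanish on $I_x$. Multiplication by $u_1,\dots,u_N$ induces commuting operators on $E$. We first show that every joint eigenvector $\lambda\in E$ is a multiple of $\lambda_0$. Let $\xi\in\mathbb C^N$ be its vector of eigenvalues.

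*Real Case:* Here $\lambda$ is a nonzero multiple of evaluation at $\xi$. By (3), $a_i(\xi-x)a_i(\xi+x)=0$ for all $i$, so $\xi=\pm x$ by (1). Since $a_1(\xi)=1$, we get $\xi=x$.

*Complex Case:* Here $\lambda$ is evaluation at $(\xi,\eta)$, where $\eta_j=\lambda(v_j)$ and $\eta\ne0$. By (3), $a_1(\xi)=1$ and every $q_i$ annihilates
$$\xi\eta^T-c_1(\eta)\,x\bar x^T.$$
This matrix has rank at most two, so it is zero. Applying $a_1$ to its columns gives $\eta=c_1(\eta)\bar x$, and then $\xi=x$. Thus $\lambda=c_1(\eta)\lambda_0$.

Now suppose that $\dim E\ge2$. The operators have a joint eigenvector in $E/\mathbb C\lambda_0$. So there are $\lambda\in E\setminus\mathbb C\lambda_0$ and $\xi,w\in\mathbb C^N$ with
$$\lambda(u_jp)=\xi_j\lambda(p)+w_j\lambda_0(p)\qquad\text{for all } j \text{ and } p.\tag{4}$$
If $\xi\ne x$, one of the operators has two distinct eigenvalues on the span of $\lambda$ and $\lambda_0$. Both of its eigenlines then consist of joint eigenvectors, which is impossible. So $\xi=x$. Also $w\ne0$, since $\lambda$ is not a joint eigenvector. Write $\partial_w$ for the derivative with respect to $u$ in the direction $w$.

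*Real Case:* Induction on the degree in (4) gives $\lambda(p)=\lambda(1)p(x)+\partial_wp(x)$. By (3), $a_i(x)a_i(w)=0$ for all $i$, which contradicts (1).

*Complex Case:* In the same way, $\lambda(p)=p(x,\eta)+\partial_wp(x,\bar x)$, where $\eta_j=\lambda(v_j)$. By (3), $a_1(w)=0$ and every $q_i$ annihilates
$$x\,(\eta-c_1(\eta)\bar x)^T+w\bar x^T.$$
This matrix has rank at most two, so it is zero. Applying $a_1$ to its columns gives $\eta=c_1(\eta)\bar x$. Then $w\bar x^T=0$, a contradiction.

Therefore $E=\mathbb C\lambda_0$. □

*Proof of Theorem 4.1.* Let $m$ be the least integer value of $M$ allowed in (a) or (b). We use only the first $m$ frame vectors. By Propositions 3.2 and 3.3, for a generic frame their system is separating and $d$-spanning. The algorithm has four stages.

1. Use Gaussian elimination to write each monomial $p\in P_\ell$ as $p=\sum_{i\le m}h_{p,i}\,q_i$ with $h_{p,i}\in S_{d-1}$. This stage depends only on the frame.

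2. If all $m$ magnitudes vanish, then $x=0$ because the system is separating. Otherwise renumber so that $b=|\langle x,f_1\rangle|\ne0$. The vector $y=x/\langle x,f_1\rangle$ satisfies $\langle y,f_1\rangle=1$, and the numbers $\beta_i(y)=\beta_i(x)/b^2$ are known.

3. Put $\omega=1$ in the real case and $\omega=c_1$ in the complex case. Let $\rho$ be the identity on $B=P_{<\ell}$, and for each monomial $p\in P_\ell$ let
$$\rho(p)=\omega\sum_i\beta_i(y)h_{p,i}\in B.$$
Then $p-\rho(p)=\sum_ih_{p,i}(q_i-\beta_i(y)\omega)\in I_y$. Compute $B\cap I_y$ by Lemma 4.2.

4. By Lemma 4.2, $P/I_y$ is finite-dimensional. By Lemma 4.3, there is exactly one functional on $B$ that vanishes on $B\cap I_y$ and equals $1$ at $\omega$, namely evaluation at $y$ or at $(y,\bar y)$. Compute it. In the real case its values at the $u_j$ are the $y_j$. In the complex case its values at the $v_j$ are the $\bar y_j$. Output $by$, which is a unimodular multiple of $x$.

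It remains to count steps. Put $\Delta=\binom{N+d}{d}$. We have $m\le\max\{4N,\ N^2/d+2N\}$, so $md\le(N+d)^2$. The matrix in the first stage has $\dim P_\ell\le N\Delta$ rows, and its number of columns is
$$m\dim S_{d-1}=\frac{md\,N\Delta}{(N+d)(N+d-1)}\le2N\Delta .$$
So the first stage and the formation of $\rho$ take $O(N^3\Delta^3)$ steps.

The dimension $D$ of $B$ is $\Delta$ in the real case and $Nd\Delta/(N+d)$ in the complex case. In both cases $N\le D\le d\Delta$. There are $O(N^2)$ generators in (3), each with $O(N^2)$ terms, so their images under $\rho$ cost $O(N^4D)=O(N^2D^3)$ steps. The rest of the last two stages also costs $O(N^2D^3)$. Finally, $N^2D^3\le d^2N^3\Delta^3$ because $d\le N$. □

**COROLLARY 4.4.** *For a generic real or complex frame of $M$ vectors, every signal can be reconstructed up to a unimodular constant within the following bounds.*

*(a) If $0<\varepsilon\le1$ is fixed, $N$ is sufficiently large and $M\ge\varepsilon N^2$, then $O(N^{3/\varepsilon+6})$ steps suffice.*

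*(b) If $M\le N^2$, and $M\ge2N-1$ in the real case or $M\ge4N-4$ in the complex case, then $O(N^5(2M/N)^{9N^2/M})$ steps suffice.*

*Proof.* For (a), take $d=\lfloor1/\varepsilon\rfloor+1$. For large $N$ we have $d\le N$ and $\max\{4N,\ N^2/d+2N\}\le\varepsilon N^2$.

For (b), put $n_0=\lfloor2M/N\rfloor-1$ in the real case and $n_0=\lfloor(M-N)/(N-1)\rfloor$ in the complex case. In the real case $M\ge3N/2$, so $n_0\ge2M/N-2\ge M/(2N)$. In the complex case $n_0\ge(M-2N+2)/(N-1)\ge M/(2N)$.

Take $d=\lceil N/n_0\rceil$. Then $\lceil N/d\rceil\le n_0$, so Theorem 4.1 applies. Also $d\le3N^2/M\le2N$. The function $t\mapsto(2eN/t)^t$ increases on $(0,2N]$, so
$$\binom{N+d}{d}\le\left(\frac{2eN}{d}\right)^d\le\left(\frac{2M}{N}\right)^{3N^2/M}.$$
Together with $d\le N$, this gives the bound. □

For $M=\lceil N^{2-\delta}\rceil$ with $0<\delta<1$ fixed, the bound in (b) is $\exp(O(N^\delta\log N))$.

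**REMARK 4.5.** For a generic frame, every subfamily of $m$ vectors is separating and $d$-spanning. The algorithm therefore tolerates the loss of any $M-m$ coefficients at known positions. For example, with $N^2$ generic vectors and $N$ large, any fixed fraction less than one of the coefficients may be lost, and reconstruction still takes polynomial time.

## 5. ALGORITHMS USING POLYNOMIAL FORMULAS

The algorithm of Section 4 tests for zero, so it needs exact data. In this section we obtain a closed formula, at the price of larger constants.

**DEFINITION 5.1.** *A frame has a **reconstruction formula of degree $k$** if there is a matrix-valued homogeneous polynomial $\Pi$ of degree $k$ in $M$ variables such that*
$$\Pi(\beta_1(x),\dots,\beta_M(x))=\|x\|^{2k-2}Q_x\qquad\text{for all }x\in\mathbb H .$$

The formulas of [6] have degree one. Passing to higher tensor powers is the approach of Balan [4]. The next theorem determines how large the power has to be.

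**THEOREM 5.2.** *Let $\mathbb H$ be real or complex.*

*(a) If $1\le s\le N$ and $M\ge307\,s\lceil N/s\rceil^2$, then a generic frame of $M$ vectors has a reconstruction formula of degree $6s-1$.*

*(b) If a generic frame of $M$ vectors has a reconstruction formula of degree $k$, then $k\ge N^2/(8M)$.*

*Consequently, for $1228N\le M\le N^2$, the least degree for a generic frame lies between $N^2/(8M)$ and $7374N^2/M$.*

For (a) we build a system from a sparse expanding graph. Expanders were used for phase retrieval in [1], where they propagate relative phases. Here they serve to rearrange the factors of a product. The random graph and the removal of a poorly expanding set in the next proof are standard devices (see [16]). We write $Y+\sigma$ for the union of two sets counted with multiplicity.

**LEMMA 5.3.** *For every $s\ge1$ there is a graph on $\{1,\dots,7s\}$, with at most $150s$ edges, that has the following property. Every set $Y$ of $5s$ vertices contains a set $Y'$ of more than $4s$ vertices such that, for all $\sigma,\tau\subset Y'$ of size $s-1$, some bijection from $Y+\sigma$ to $Y+\tau$ sends each vertex to itself or to a neighbor.*

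*Proof.* Draw $150s$ ordered pairs of vertices independently and uniformly, and keep those with distinct entries as edges. One draw joins two given disjoint sets of size $s$ with probability $2/49$. Since
$$\binom{7s}{s}^2e^{-300s/49}\le(7e)^{2s}e^{-300s/49}<1,$$
there is an outcome in which any two disjoint sets of $s$ vertices are joined by an edge. Fix such a graph.

For $X\subset Y$, let $\partial X$ be the set of vertices of $Y\setminus X$ with a neighbor in $X$. Let $X_0\subset Y$ be a largest set with $|X_0|\le2s$ and $|\partial X_0|\le|X_0|$, possibly empty. At least $s$ vertices of $Y$ lie outside $X_0\cup\partial X_0$, and none has a neighbor in $X_0$. So $|X_0|<s$.

Put $Y'=Y\setminus X_0$ and $\partial'X=Y'\cap\partial X$. Then
$$|\partial'X|\ge|X|\qquad\text{for all }X\subset Y'\text{ with }|X|\le s.\tag{5}$$
Otherwise the inclusion $\partial(X\cup X_0)\subset\partial'X\cup\partial X_0$ would make $X\cup X_0$ a larger admissible choice for $X_0$.

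Map $X_0$ to itself. It remains to match $Y'+\sigma$ with $Y'+\tau$, and we check Hall's condition. Let $X\subset Y'$ and $X'=Y'\setminus(X\cup\partial'X)$. A part of $Y'+\sigma$ with underlying set $X$ has at most $|X|+|X\cap\sigma|$ elements. It has $|X|+|\partial'X|+|\tau\setminus X'|$ possible partners. So we need
$$|X\cap\sigma|\le|\partial'X|+|\tau\setminus X'|.\tag{6}$$
No edge joins $X$ and $X'$, so one of them has fewer than $s$ elements. If $|X|<s$, then (6) follows from (5). If $|X'|<s$, then $\partial'X'\subset\partial'X$ and (5) give $|\partial'X|\ge|X'|\ge|\tau\cap X'|$. The right side of (6) is then at least $|\tau|=|\sigma|$. □

In the complex case, let $R_k$ be the space of polynomials that are homogeneous of degree $k$ in $u$ and of degree $k$ in $v$. In the real case, let $R_k=S_{2k}$. Call a system *$k$-complete* if the products $q_{i_1}\cdots q_{i_k}$ span $R_k$.

**PROPOSITION 5.4.** *Let $1\le s\le N$, $n=\lceil N/s\rceil$ and $k=6s-1$. There is a $k$-complete system of size at most $307sn^2$.*

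*Proof.* Setting variables equal to zero preserves completeness, so we may assume $N=ns$.

*Complex Case:* Arrange the variables $u_j$ as the coefficients of $n$ polynomials $U_1(z),\dots,U_n(z)$ of degree less than $s$. Arrange the $v_j$ in the same way into $V_1(w),\dots,V_n(w)$. Using the graph of Lemma 5.3, take all forms
$$U_\alpha(z)V_{\alpha'}(w),\qquad1\le\alpha,\alpha'\le n,\quad z,w\text{ equal or adjacent vertices}.\tag{7}$$
There are at most $(7s+300s)n^2$ of them.

Suppose a nonzero functional $\Lambda$ on $R_k$ vanishes on all products of $k$ of these forms. Since $\Lambda$ is nonzero on some monomial, there are indices $\alpha_i,\alpha_i'$ for which
$$\varphi(z_1,\dots,z_k,w_1,\dots,w_k)=\Lambda\left(\prod_{i=1}^kU_{\alpha_i}(z_i)\prod_{i=1}^kV_{\alpha_i'}(w_i)\right)\tag{8}$$
is a nonzero polynomial. It has degree less than $s$ in each variable. We will assign vertices to all its variables while keeping it nonzero.

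We begin with $5s$ rounds. Each round assigns one previously unused vertex to one $z$-variable and also to one $w$-variable. At the start of a round, at least $s$ variables of each kind are free and more than $2s$ vertices are unused. By Lemma 2.3 we can tentatively assign distinct unused vertices $\zeta_1,\dots,\zeta_s$ to $s$ free $z$-variables, keeping $\varphi$ nonzero. By the same lemma, one of these $s$ values, say $\zeta_j$, can then be assigned to a free $w$-variable. Keep the two assignments of $\zeta_j$ and undo the other $s-1$. Undoing an assignment cannot turn a nonzero polynomial into zero, so the round is complete.

Let $Y$ be the set of $5s$ vertices used, and take $Y'$ from Lemma 5.3. There remain $s-1$ free variables of each kind. Since $|Y'|>4s$, Lemma 2.3 lets us give the remaining $z$-variables distinct values in $Y'$, forming a set $\sigma$. In the same way we give the remaining $w$-variables distinct values in $Y'$, forming a set $\tau$.

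We have reached a point where $\varphi\ne0$, with $z$-values $Y+\sigma$ and $w$-values $Y+\tau$. The bijection of Lemma 5.3 pairs the factors in (8) into $k$ forms of type (7). So $\varphi=0$ at this point, a contradiction.

*Real Case:* Put $v=u$ in (7). By the complex case, the products of $k$ of the resulting forms span $S_{2k}$. Each edge now contributes $n^2$ forms, and each of these is a difference of two squares of real linear forms. The forms at one vertex lie in the span of $n(n+1)/2\le n^2$ such squares. Together these squares form a $k$-complete system of size at most $300sn^2+7sn^2$. □

*Proof of Theorem 5.2.* (a) Put $k=6s-1$. Completeness is a full rank condition, and it persists when forms are added. By Proposition 5.4 and Lemma 2.2, the system of a generic frame is $k$-complete. Each entry of $\|x\|^{2k-2}Q_x$ is an element of $R_k$ evaluated at $x$, or at $(x,\bar x)$. It is therefore a homogeneous polynomial of degree $k$ in the $\beta_i(x)$.

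(b) Fix a frame in the generic set, and let $W\subset R_k$ be the span of the products of $k$ of its forms $q_i$. For invertible $G$, the equivalent frame $\{(G^{-1})^*f_i\}$ also has a formula of degree $k$. Its coefficients at $Gx$ are the numbers $\langle x,f_i\rangle$. So the entries of $\|Gx\|^{2k-2}GQ_xG^*$ are homogeneous polynomials of degree $k$ in the $\beta_i(x)$.

It follows that $\theta^{k-1}R_1\subset W$ for every positive definite form $\theta\in R_1$. Such forms are Zariski dense in $R_1$, so the inclusion holds for all $\theta\in R_1$. By polarization, $W$ contains all products of $k$ elements of $R_1$, and hence $W=R_k$.

In both cases $\dim R_k\ge\dim S_{2k}$, since in the complex case setting $v=u$ maps $R_k$ onto $S_{2k}$. Therefore
$$\prod_{i=0}^{k-1}\frac{M+i}{i+1}=\binom{M+k-1}{k}\ge\binom{N+2k-1}{2k}\ge\prod_{i=0}^{k-1}\frac{N^2}{(2i+1)(2i+2)}.$$
So $2(2i+1)(M+i)\ge N^2$ for some $i<k$, which gives $4k(M+k)\ge N^2$. If $k\le M$, then $k\ge N^2/(8M)$. If $k>M$, the same bound holds because $M\ge N$.

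For the last assertion take $s=\lceil1228N^2/M\rceil$. Then $s\le N$ and $s\le1229N^2/M$. Also $307s\lceil N/s\rceil^2\le1228N^2/s\le M$, so (a) applies. □

**REMARK 5.5.** The coefficients of $\Pi$ are found once for each frame by solving a linear system. After that, evaluation takes $O(N^2\binom{M+k}{k})$ steps and involves no tests. For $M\ge\varepsilon N^2$, with $\varepsilon$ fixed and $N$ large, we may use $\lceil\varepsilon N^2\rceil$ of the vectors and take $k=O(1/\varepsilon)$. Both computations then take polynomial time.

The formula also tolerates small noise. We may take $\Pi$ to have self-adjoint values. On the open cone where $\operatorname{tr}\Pi>0$, the map $\Psi=(\operatorname{tr}\Pi)^{1/k-1}\,\Pi$ is smooth and positively homogeneous of degree one, and $\Psi(\beta(x))=Q_x$ for $x\neq0$. By compactness of the unit sphere there are constants $c,C>0$ such that
$$\|\Psi(\beta(x)+\nu)-Q_x\|\le C\|\nu\|\qquad\text{whenever }x\ne0\text{ and }\|\nu\|\le c\|x\|^2 .$$
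These constants depend on the frame, and we do not bound them.

## 6. CONCLUSION

Polynomial time reconstruction for generic frames does not require the magnitudes to determine $Q_x$ linearly. In large dimension, any fixed positive fraction of the frame sizes in [5] is enough to recover every signal exactly, over both fields. The ratio $N^2/M$ governs the exponent of our algorithm. For $1228N\le M\le N^2$ it is also, up to absolute constants, the least degree of a reconstruction formula for generic frames.

Our running time bounds are not polynomial when $M=o(N^2)$. The lower bound in Theorem 5.2 concerns the degree of formulas, and makes no claim about the running time of other algorithms.
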